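\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\Bd}{\mathbb B^d}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\Cyl}{\mathcal Z}
\newcommand{\Kop}{\mathscr K}
\newcommand{\Pop}{\mathscr P}
\newcommand{\Sop}{\mathscr S}
\newcommand{\Top}{\mathscr T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lessapprox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
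\newcommand{\dd}{\,\mathrm d}

\title{Exact Recovery by Minimum-Norm Interpolation in Weighted Variation Spaces:\\
The Sampling Threshold in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many random nodes minimum-norm interpolation needs in order to return a shallow ReLU$^s$ network exactly.
The nodes are uniform in the unit ball of a fixed dimension $d\ge3$, the norm is one of two weighted variation norms, and the width $m$ is arbitrary.
Assume that the offsets of the neurons lie in a fixed compact subinterval of $(0,1)$ and that the output signs are uniformly random.
Let $\Delta_j$ be the distance from the $j$-th hidden parameter to its nearest neighbor, and put
\[
 N=\Bigl(\sum_{j=1}^m\Delta_j^{-(2s+1)}\Bigr)^{d/(d+2s+1)}.
\]
With at most $cN$ nodes, recovery fails with probability at least $1/4$.
Conversely, for every $\eps>0$ there is $\eta>0$ such that $N^{1+\eps}$ nodes suffice with high probability, provided that $N$ is large and no ball of radius $1/N$ meets more than $N^\eta$ of the hyperplanes of the network.
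Both statements hold for all magnitudes of the output coefficients at once.
For independent hidden parameters with a fixed bounded density, the threshold is $m^{\vartheta+o(1)}$, where $\vartheta=\max\{1,(4s+2)/(d+2s+1)\}$.
In particular, such a ReLU network is recovered exactly from $m^{1+\eps}$ random samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

An overparameterized network can fit its training data in many ways, and a common model of training is that it selects a fit of least norm.
For shallow networks of unrestricted width, this rule is minimum-norm interpolation in a variation space \cite{bach,parhinowak}.
The variation norm is an $\ell^1$ norm on the neurons, so one expects it to favor networks with few neurons.
The basic test of this expectation is whether the rule finds the network that generated the data, and how much data it needs to do so.

Let $\Bd$ be the open unit ball of $\R^d$, and let $\V$ be a weighted variation space of ReLU$^s$ ridge functions on $\Bd$.
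For nodes $X=\{x_1,\dots,x_n\}\subset\Bd$ and a target $f$, the problem is
\begin{equation}\label{eq:problem}
 \min_{g\in\V}\bigl\{\|g\|_\V:\ g(x_i)=f(x_i),\ 1\le i\le n\bigr\}.
\end{equation}
We take $f$ to be a network with $m$ neurons and consider two questions.
\begin{itemize}
 \item \emph{Sufficiency:} How many random nodes make $f$ the only solution of \eqref{eq:problem}? Can this number be close to $m$?
 \item \emph{Necessity:} Which feature of the hidden parameters forces more nodes to be used?
\end{itemize}

Weighted variation spaces were introduced by DeVore, Nowak, Parhi, and Siegel \cite{dnps}.
Our starting point is the study of \eqref{eq:problem} by Li, Shi, and Zhou \cite{lsz}.
They bound the $L_2$ error by the power $(2s+1)/4$ of the fill distance.
They also prove inverse theorems in which the $L_2$ norm of a dual certificate is controlled through the separation of the hidden parameters, and they ask for a quantitative link between the interpolation data and the norms of certificates.
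Exact recovery gives this question a precise form: when can a certificate be carried by $n$ nodes?

For Fourier measurements, the corresponding theory is well developed.
Total variation minimization recovers separated spikes \cite{cfg}, and a nearly linear number of random measurements suffices when the signs are random \cite{tbsr}.
This was extended to general smooth features in \cite{pkp}.
The smoothness assumptions exclude ReLU, for which a certificate carried by finitely many nodes is piecewise linear in the hidden parameter.

Less is known for networks.
Akiyama and Suzuki \cite{as} recover a ReLU network from polynomially many samples as the regularization vanishes.
They assume positive coefficients and orthogonal neurons, so that $m\le d$.
Wang, Hua, Cand\`es, and Pilanci \cite{whcp} give isometry conditions on the data that imply recovery, and they locate phase transitions for a single planted neuron.
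Zhou and Ge \cite{zhouge} use certificates for separated neurons at the level of the Gaussian population loss.
The sparsity of minimizers for a given data set is studied in \cite{dediosbruna,dbc}.
These works do not determine the number of samples needed when the width is much larger than the dimension.

In this paper, we fix $d\ge3$ and an integer $s\ge1$, and we let the width be arbitrary.
The target is
\[
 f(x)=\sum_{j=1}^m a_j(\xi_j\cdot x-t_j)_+^s,\qquad \xi_j\in\Sph,\quad \kappa\le t_j\le1-\kappa,
\]
where $\kappa>0$ is fixed and the signs of the $a_j$ are uniformly random.
The nodes are independent and uniform in $\Bd$.
The norm is defined either by the boundary weight of \cite{dnps,lsz} or by the weight that corresponds, for $s=1$, to weight decay on all parameters.
Let $\Lambda$ be the set of hidden parameters $(\xi_j,t_j)$, let $\Delta_j$ be the distance from the $j$-th parameter to the nearest other one, and set
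\begin{equation}\label{eq:threshold}
 \En(\Lambda):=\sum_{j=1}^m\Delta_j^{-(2s+1)},\qquad N(\Lambda):=\En(\Lambda)^{d/(d+2s+1)}.
\end{equation}

We prove three results in this setting.
\begin{enumerate}
 \item[(1)] Let $N=N(\Lambda)$ be large, and suppose that no ball of radius $1/N$ meets more than $N^\eta$ hyperplanes of the network, where $\eta>0$ is small in terms of $\eps$.
 Then, with high probability, $N^{1+\eps}$ nodes make $f$ the unique minimum-norm interpolant.
 \item[(2)] For every $\Lambda$, with $n\le cN(\Lambda)$ nodes, $f$ fails to be a minimum-norm interpolant with probability at least $1/4$.
 Thus, up to the factor $N^\eps$, \eqref{eq:threshold} is the threshold for each individual configuration covered by (1).
 \item[(3)] If the hidden parameters are independent with a fixed bounded density, the probability of recovery passes from zero to one at
 \[
  n=m^{\vartheta+o(1)},\qquad \vartheta=\max\Bigl\{1,\frac{4s+2}{d+2s+1}\Bigr\}.
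 \]
 For ReLU, $\vartheta=1$ in every dimension $d\ge3$.
 The convex problem \eqref{eq:problem}, which is not given the width, then needs only about as many samples as the network has parameters, up to a factor $m^\eps$.
\end{enumerate}

Section~\ref{sec:prelim} defines the spaces, the recovery problem, and the certificates.
Section~\ref{sec:main} states the results and outlines the method, and Section~\ref{sec:discussion} discusses their limits.
All proofs are in the appendices, and Appendix~\ref{app:notation} lists the notation.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge3$, the integer $s\ge1$, and $0<\kappa<1/2$ are fixed.
All constants may depend on them.
We write $\Pi_s$ for the polynomials of degree at most $s$, and $\ip{\lambda}{g}=\int g\dd\lambda$.
A function $v$ is identified with the measure $v\dd x$.

\subsection{Weighted variation spaces}

Let $\Cyl=\Sph\times\R$ and $\Theta=\Sph\times[-1,1]$.
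For $\theta=(\xi,t)\in\Cyl$, put
\[
 \ell_\theta(x)=\xi\cdot x-t,\qquad \phi_\theta=(\ell_\theta)_+^s,\qquad H_\theta=\{\ell_\theta=0\}.
\]
The weight is one of
\[
 \text{(W1)}\quad w(t)=(1-t)^{(d+2s)/4},\qquad\qquad \text{(W2)}\quad w(t)=(1+t^2)^{s/2}.
\]
We also use the even function $\widetilde w(t)=\min\{w(t),w(-t)\}$, which equals $w(t)$ for $t\ge0$.
Let $\psi_\theta=\phi_\theta/w(t)$, with $\psi_\theta=0$ at $t=1$.
For a finite signed measure $\mu$ on $\Theta$, let $\Top\mu=\int\psi_\theta\dd\mu(\theta)$.
The space $\V$ is the range of $\Top$, with the norm
\[
 \|g\|_\V=\inf\{\|\mu\|_{\mathrm{TV}}:\Top\mu=g\}.
\]
For $x\in\Bd$, the value $\psi_\theta(x)$ is continuous in $\theta\in\Theta$.
Hence point values are well defined, and the infimum is attained by weak-star compactness; see \cite{lsz}.

We need one embedding theorem.
By Mao, Siegel, and Xu \cite{msx}, the Sobolev space $H^{(d+2s+1)/2}(\Bd)$ embeds continuously in the variation space with weight $1$.
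Both of our weights are bounded, so
\begin{equation}\label{eq:embedding}
 \|g\|_\V\lesssim\|g\|_{H^{(d+2s+1)/2}(\Bd)}.
\end{equation}

\subsection{The exact recovery problem}

The parameters $\theta$ and $-\theta$ describe the same hyperplane, so we use the distance
\[
 D(\theta,\theta')=\min_{\pm}\bigl(|\xi\pm\xi'|+|t\pm t'|\bigr).
\]
On $\Bd$ we have $\bigl||\ell_\theta|-|\ell_{\theta'}|\bigr|\le D(\theta,\theta')$.
A \emph{configuration} is a set
\[
 \Lambda=\{\theta_1,\dots,\theta_m\}\subset\Sph\times[\kappa,1-\kappa],\qquad m\ge2.
\]
Write $\ell_j=\ell_{\theta_j}$ and $\Delta_j=\min_{k\ne j}D(\theta_j,\theta_k)$, and define $\En(\Lambda)$ and $N(\Lambda)$ by \eqref{eq:threshold}.
The balls of radius $\Delta_j/2$ about the $\theta_j$ are disjoint.
Comparison of volumes and then H\"older's inequality give
\begin{equation}\label{eq:packing}
 \sum_j\Delta_j^d\lesssim1,\qquad m\lesssim N(\Lambda).
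\end{equation}
The \emph{multiplicity} of $\Lambda$ at scale $r$ is
\[
 M(\Lambda,r)=\sup_{x\in\Bd}\#\{j:|\ell_j(x)|\le r\}.
\]

Given $\sigma\in\{-1,1\}^m$, the networks of \emph{type} $(\Lambda,\sigma)$ are
\begin{equation}\label{eq:teacher}
 f=\sum_{j=1}^m\sigma_jc_j\psi_{\theta_j},\qquad c_1,\dots,c_m>0.
\end{equation}
Let $\mathfrak M_X(f)$ be the set of solutions of \eqref{eq:problem}.
We say that $X$ \emph{recovers} $(\Lambda,\sigma)$ if $\mathfrak M_X(f)=\{f\}$ for every network $f$ of this type.
In all probability statements, the $n$ nodes are uniform in $\Bd$, the signs are uniform in $\{-1,1\}$, and all of them are independent.

\subsection{Certificates carried by the nodes}

A \emph{certificate} for $(\Lambda,\sigma)$ on $X$ is a signed measure $\lambda$ on $X$ that annihilates $\Pi_s$ and for which $Q(\theta)=\ip{\lambda}{\phi_\theta}$ satisfies
\begin{equation}\label{eq:certificate}
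 Q(\theta_j)=\sigma_jw(t_j)\quad(1\le j\le m),\qquad
 |Q(\theta)|<\widetilde w(t)\quad(|t|<1,\ \theta\notin\pm\Lambda).
\end{equation}
Let $\mathcal J$ be the span of $\Pi_s$ and of the functions $p\one_{\{\ell_j>0\}}$, where $p\in\Pi_s$ and $1\le j\le m$.
The usual duality argument, as in \cite{cfg}, takes the following form.

\begin{proposition}\label{prop:certificate}
Suppose that $(\Lambda,\sigma)$ has a certificate on $X$ and that no nonzero element of $\mathcal J$ vanishes on $X$.
Then $X$ recovers $(\Lambda,\sigma)$, and the network \eqref{eq:teacher} has norm $\sum_jc_j$.
Every interpolating measure of least total variation is supported in $\pm\Lambda$.
For \textup{(W1)}, it equals $\sum_j\sigma_jc_j\delta_{\theta_j}$.
\end{proposition}

The proof is in Appendix~\ref{app:ridge}.

\section{Main Results}\label{sec:main}

Section~\ref{sec:sharp} treats a given configuration, and Section~\ref{sec:random} treats random ones.
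The results hold for both weights.

\subsection{The Recovery Theorem and Its Sharpness}\label{sec:sharp}

\begin{theorem}\label{thm:recovery}
For all $\eps,A>0$ there are $\eta>0$ and $N_0$, depending only on $d,s,\kappa,\eps,A$, with the following property.
Let $\Lambda$ be a configuration, and suppose that
\begin{equation}\label{eq:hypotheses}
 N\ge\max\{N_0,N(\Lambda)\},\qquad M(\Lambda,1/N)\le N^\eta,\qquad n\ge N^{1+\eps}.
\end{equation}
Then the hypotheses of Proposition~\ref{prop:certificate} hold with probability at least $1-N^{-A}$.
In particular, $X$ recovers $(\Lambda,\sigma)$ with at least this probability.
\end{theorem}

\begin{remark}\label{rem:allsigns}
Summing over the sign patterns shows that, with probability at least $1-2^mN^{-A}$, the nodes work for all $\sigma$ at once.
Since $M(\Lambda,r)\le m$, neither random signs nor the multiplicity condition is needed when $m$ is bounded and $N$ is large.
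Letting $N\to\infty$ for fixed $\Lambda$, we also see that every network \eqref{eq:teacher} has norm $\sum_jc_j$.
\end{remark}

\begin{remark}
The proof of recovery uses $t_j\ge\kappa$ only to ensure that $\widetilde w=w$ near $t_j$.
For the even weight \textup{(W2)}, Theorem~\ref{thm:recovery} therefore holds for distinct hyperplanes with $|t_j|\le1-\kappa$.
\end{remark}

The converse needs no condition on the multiplicity.

\begin{theorem}\label{thm:lower}
Let $\Lambda$ be any configuration and let $n\ge1$.
The probability that $f\in\mathfrak M_X(f)$ for some network $f$ of type $(\Lambda,\sigma)$ is at most
\begin{equation}\label{eq:lower}
 \min\Biggl\{\frac23+C\Bigl(\frac n{N(\Lambda)}\Bigr)^{\frac{d+2s+1}d},\quad
 C\Bigl(\sum_{j=1}^m\min\bigl\{1,\ n^{-\frac{d+2s+1}d}\Delta_j^{-(2s+1)}\bigr\}\Bigr)^{-1}\Biggr\},
\end{equation}
where $C=C(d,s,\kappa)$.
In particular, there is $c=c(d,s,\kappa)>0$ such that recovery fails with probability at least $1/4$ when $n\le cN(\Lambda)$.
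\end{theorem}

\begin{remark}
For bounded $m$, the two theorems show that the smallest separation at which $n$ nodes recover all sign patterns is $n^{-1/d-1/(2s+1)+o(1)}$.
This is far below the typical distance $n^{-1/d}$ between neighboring nodes.
\end{remark}

Theorem~\ref{thm:recovery} is proved in Appendices~\ref{app:ridge}--\ref{app:recovery}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.
We outline the first proof.
It starts from a certificate in $L_2$ whose squared norm is about $\En(\Lambda)$.
We move it onto the nodes by sampling it, smoothing the sampling error, and sampling again from a fresh batch.
This is the golfing scheme of Gross \cite{gross}, which was used off the grid in \cite{pkp}.
The random signs enter through Hoeffding's inequality, as in \cite{tbsr}.

Two further ideas are needed to reach $N(\Lambda)$.
First, the sampling error is largest on hyperplanes near clusters of neurons.
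We therefore smooth with a ridgelet multiplier (see \cite{candes} for ridgelets) whose bandwidth depends on the hyperplane through a Riesz potential of $\Lambda$.
Through any one point, only few hyperplanes need a large bandwidth, and this bounds the cost of sampling.
Second, for ReLU each node near $H_{\theta_j}$ puts a kink in $Q$ near $\theta_j$, and a single kink of the wrong sign can violate \eqref{eq:certificate}.
We control these kinks by sharpening the peaks of $Q$ in response to the sample, and by giving weights of a prescribed sign to the nodes closest to each hyperplane.

\subsection{Random Networks}\label{sec:random}

\begin{corollary}\label{cor:random}
Let $\theta_1,\dots,\theta_m$ be drawn independently from a fixed bounded density on $\Sph\times[\kappa,1-\kappa]$, independently of the nodes and signs.
Put $\vartheta=\max\{1,(4s+2)/(d+2s+1)\}$ and fix $\eps>0$.
As $m\to\infty$,
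\[
 \Prob\bigl(X\text{ recovers }(\Lambda,\sigma)\bigr)\longrightarrow
 \begin{cases}1,&n\ge m^{\vartheta+\eps},\\ 0,&n\le m^{\vartheta-\eps}.\end{cases}
\]
\end{corollary}

The proof is in Appendix~\ref{app:lower}.
The number of nodes is nearly linear in the width exactly when $d\ge2s+1$.
For $3\le d<2s+1$, the closest pairs of neurons determine the threshold.
For example, it is $m^{5/4+o(1)}$ when $s=2$ and $d=3$.

\section{Discussion and Conclusion}\label{sec:discussion}

For random signs and configurations of small multiplicity, a single sum over nearest neighbors decides when minimum-norm interpolation becomes exact.
The relation $n=N(\Lambda)$ can be written as
\[
 n^{-1/2-(2s+1)/(2d)}\sqrt{\En(\Lambda)}=1.
\]
The first factor is the rate of $n$-term approximation in $\V$ proved in \cite{dnps,lsz} for (W1), and the second is the size in $L_2$ of the certificate from which we start.
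For the recovery problem, this is a quantitative link between data and certificates of the kind asked for in \cite{lsz}.

The results have limits.
The two bounds differ by a factor $N^\eps$, and we do not track the dependence on $d$.
Both proofs use $d\ge3$.
We do not determine the threshold for configurations of large multiplicity, or for the worst sign pattern of a wide network.
Finally, the theorems concern global minimizers and exact data.
Sharp stability bounds under noise and the behavior of training algorithms are natural next questions.

\appendix
\section*{Appendix}

Appendix~\ref{app:ridge} constructs certificates in $L_2$, and Appendix~\ref{app:kernel} constructs the smoothing operator.
Appendix~\ref{app:recovery} combines them to prove Theorem~\ref{thm:recovery}.
Appendix~\ref{app:lower} proves the lower bound and the corollary.

\section{Certificates and Ridge Functions}\label{app:ridge}

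\begin{proof}[Proof of Proposition~\ref{prop:certificate}]
We have $\ell_\theta^s=\phi_\theta+(-1)^s\phi_{-\theta}$, and $\lambda$ annihilates $\Pi_s$.
Hence $|Q(-\theta)|=|Q(\theta)|$, and $Q=0$ for $|t|=1$.
It follows that $|\ip\lambda{\psi_\theta}|\le1$ on $\Theta$, with equality only on $\pm\Lambda$.
For (W1), equality holds only on $\Lambda$, because $w(t_j)<w(-t_j)$.
If $\Top\mu=f$ on $X$, then
\[
 \sum_jc_j=\ip\lambda f=\int\ip\lambda{\psi_\theta}\dd\mu(\theta)\le\|\mu\|_{\mathrm{TV}}.
\]
The measure $\sum_j\sigma_jc_j\delta_{\theta_j}$ gives equality.
Any $\mu$ that gives equality is supported where $|\ip\lambda{\psi_\theta}|=1$.
Then $\Top\mu-f$ lies in $\mathcal J$ and vanishes on $X$, so it is zero.
The last assertion follows because atoms with distinct hyperplanes crossing $\Bd$ are linearly independent.
\end{proof}

\subsection{Scales and conventions}

From here to the end of Appendix~\ref{app:recovery}, we assume \eqref{eq:hypotheses}, with $\eps\le1$.
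We round $N$ up to a power of $2^d$; this is harmless because we will use only $o(N^{1+\eps})$ nodes.
Set
\begin{gather*}
 T=N^{\eps/18},\qquad L=N^\eta,\qquad h=N^{-1/d},\qquad a=N^{-1},\\
 r_1=aT^{-4},\qquad b=aT^{-16},\qquad r_0=bL^{-2}.
\end{gather*}
By \eqref{eq:threshold} and \eqref{eq:packing},
\begin{equation}\label{eq:basic}
 \En(\Lambda)\le a^{-1}h^{-2s-1},\qquad \Delta_j\ge N^{-1/d-1/(2s+1)}\ge N^{-2/3},\qquad m\lesssim N.
\end{equation}
Let $\delta_j$ be a power of $2$ in $[\Delta_j/(2L),\Delta_j/L]$.

The parameters are chosen in the following order: a large number $R=R(d,s,\eps)$ of rounds, then a small $\eta$, then a large number $k_0$ of vanishing moments, and finally a large $N_0$.
Constants in $\lesssim$ may depend on $R,\eta,k_0$.
We use three conventions.
\begin{itemize}
 \item $Y\la Y'$ means $Y\lesssim L^CY'$, with $C$ independent of $\eta$ and $k_0$. Thus $\log N\la1$, and $Y\la T^{-1}$ implies $Y=o(1)$.
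 \item A quantity is \emph{negligible} if, for any prescribed $C$, it is $O(N^{-C})$ once $k_0$ is large enough.
 \item An event is \emph{overwhelming} if it fails with probability $O(N^{-C})$ for every $C$.
\end{itemize}
Let $\mathcal I$ be the family of cubes of the grid of side $a$ that meet the closed ball of radius $1-\kappa/4$.
Their union $\Omega$ lies in $B(0,1-\kappa/8)$.
Write
\[
 S_j(r)=\{x\in\Bd:|\ell_j(x)|\le r\},\qquad \beta_{\theta,\rho}(x)=\frac\rho{|\ell_\theta(x)|+\rho}.
\]

\begin{lemma}\label{lem:slabs}
Let $\theta,\theta'\in\Theta$, $r,r'>0$, $\rho,\rho'\in[a,1]$, and $x\in\Omega$. Then
\begin{gather}
 \bigl|\Bd\cap\{|\ell_\theta|\le r\}\cap\{|\ell_{\theta'}|\le r'\}\bigr|\lesssim\frac{rr'}{D(\theta,\theta')+r+r'},\label{eq:twoslabs}\\
 \int_{\Bd}\beta_{\theta,\rho}\beta_{\theta',\rho'}\la\frac{\rho\rho'}{D(\theta,\theta')+\rho+\rho'},\label{eq:twobetas}\\
 \sum_j\frac1{|\ell_j(x)|+a}\la N,\qquad\sum_j\frac1{D(\theta,\theta_j)+a}\la N.\label{eq:sums}
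\end{gather}
\end{lemma}

\begin{proof}
Put $D=D(\theta,\theta')$.
If $D\le4(r+r')$, the volume of the thinner slab gives \eqref{eq:twoslabs}.
Otherwise, orient the parameters so that $\xi\cdot\xi'\ge0$.
A common point of the slabs gives $|t-t'|\le r+r'+|\xi-\xi'|$, and hence $|\xi-\xi'|\ge3D/8$.
The cross section of the intersection is then a parallelogram of area $O(rr'/D)$.
Summation over dyadic $r$ and $r'$ gives \eqref{eq:twobetas}.

For $r\ge a$, we claim that $\#\{j:|\ell_j(x)|\le r\}\lesssim Lr/a$.
For $r\ge\kappa/(8\sqrt d)$, this follows from $m\lesssim N$.
For smaller $r$, each of these hyperplanes crosses one of the $d$ coordinate segments of length $2\sqrt d\,r$ centered at $x$.
The segments are covered by $O(r/a)$ balls of radius $a$ with centers in $\Bd$, and each ball meets at most $L$ hyperplanes.
Dyadic summation gives the first bound in \eqref{eq:sums}.
If $|t|\le1-\kappa/2$, the second follows from the first, since $D(\theta,\theta_j)\ge|\ell_j(t\xi)|$.
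Otherwise $D(\theta,\theta_j)\ge\kappa/2$ for all $j$.
\end{proof}

\subsection{Localization}

We interpret $(\ell_\theta)_+^0$ as $\one_{\{\ell_\theta>0\}}$.

\begin{lemma}\label{lem:local}
Let $0\le i\le s$ and $k\ge1$.
Let $\chi$ be smooth and supported in $B(0,2)$, and let $\varphi$ be a Schwartz function whose moments of order less than $k+s$ vanish.
For $0<\rho\le1$, $\theta\in\Theta$, and $\theta'\in\Cyl$,
\[
 \Bigl|\int\chi\,\varphi(\ell_{\theta'}/\rho)\,(\ell_\theta)_+^i\dd x\Bigr|\lesssim\rho^{i+1}\bigl(1+D(\theta,\theta')/\rho\bigr)^{-k}.
\]
The constant depends on $k$, on $\varphi$, and on bounds for finitely many derivatives of $\chi$.
\end{lemma}

\begin{proof}
For $|t'|\ge3$, the decay of $\varphi$ suffices.
Let $|t'|\le3$.
After reflecting $\varphi$ if necessary, we may assume $\xi\cdot\xi'\ge0$.
Put $D'=|\xi-\xi'|+|t-t'|$, so that $D(\theta,\theta')\le D'\lesssim1$.
The function $\chi(\ell_\theta)_+^i$ has bounded derivatives of order $i$.
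Taylor expansion in the direction $\xi'$ therefore bounds the integral by $C\rho^{i+1}$.
This settles the case $D'\le\rho$.

Suppose that $|\xi-\xi'|\ge D'/8$.
Choose a unit vector $v\perp\xi$ with $v\cdot\xi'\gtrsim D'$, and integrate by parts $k$ times along $v$, taking antiderivatives of $\varphi$.
The derivatives fall only on $\chi$.
We gain $(\rho/D')^k$, and the bound $C\rho^{i+1}$ applies to the remaining integral.

Suppose that $|\xi-\xi'|<D'/8$.
On $B(0,2)$ we then have $5D'/8\le|\ell_\theta-\ell_{\theta'}|\le2D'$.
So $(\ell_\theta)_+^i$ agrees with one of the polynomials $0$ and $\ell_\theta^i$ on $B(0,2)\cap\{|\ell_{\theta'}|\le D'/2\}$.
This polynomial contributes $O(\rho^{k+s+1})$, by the vanishing moments.
The difference contributes at most $C\int_{|\tau|\ge D'/2}|\varphi(\tau/\rho)||\tau|^i\dd\tau\lesssim\rho^{i+1}(\rho/D')^k$.
\end{proof}

\subsection{Peaks and dual functions}

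Let $z_j(x)$ be the orthogonal projection of $x$ onto $\xi_j^\perp\cong\R^{d-1}$.

\begin{lemma}\label{lem:peak}
For $a\le\rho\le\delta_j$ there is a smooth function $u_{j,\rho}$, supported in $S_j(\rho)\cap B(0,1-\kappa/2)$, with the following properties.
\begin{enumerate}
 \item[(i)] It annihilates $\Pi_s$, and its derivatives of order $k\ge0$ are $O(\rho^{-s-1-k})$.
 \item[(ii)] The function $\theta\mapsto\ip{u_{j,\rho}}{\phi_\theta}$ agrees with $w(t)$ to first order at $\theta_j$. At distance $r\le\rho$ from $\theta_j$, it equals $w(t_j)+O(r/\rho)$.
 \item[(iii)] For $|t|\le1-\kappa/8$, we have $|\ip{u_{j,\rho}}{\phi_\theta}|\le\widetilde w(t)-c\min\{1,D(\theta,\theta_j)^2/\rho^2\}$.
 \item[(iv)] If $D(\theta,\theta_j)\ge\Delta_j/2$ and $p\in\Pi_s$ has bounded coefficients, then $\ip{u_{j,\rho}}{p\one_{\{\ell_\theta>0\}}}$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth real function of $L_2$ norm one, supported in $[-1/2,1/2]$, with $k_0$ vanishing moments, and let $\varphi$ be its autocorrelation.
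Then $\varphi$ is even, $\varphi(0)=1$, $\varphi''(0)<0$, and $|\varphi(\tau)|\le1-c\min\{1,\tau^2\}$.
Let $\chi_0$ be a smooth radial probability density on $\R^{d-1}$, supported in $|z|\le\kappa/4$.
Define
\[
 \Psi=w(t_j)\varphi+\frac{\rho\,w'(t_j)}{\varphi''(0)}\varphi',\qquad
 u_{j,\rho}=\frac{(-1)^{s+1}}{s!\,\rho^{s+1}}\Psi^{(s+1)}(\ell_j/\rho)\,\chi_0(z_j).
\]
Note that $\rho\le4/L=o(1)$.
Property (i) is clear.
Property (iv) follows from Lemma~\ref{lem:local}, since $\Delta_j\ge L\rho$.

For $\theta$ near $\theta_j$, write $\ell_\theta=(\xi\cdot\xi_j)(\ell_j+v\cdot z_j-y)$.
With $r=D(\theta,\theta_j)$, we have $|v|+|y|\asymp r$, $y=t-t_j+O(r^2)$, and $\xi\cdot\xi_j=1-O(r^2)$.
Integration by parts gives
\begin{equation}\label{eq:peakformula}
 \ip{u_{j,\rho}}{\phi_\theta}=(\xi\cdot\xi_j)^s\int\Psi\Bigl(\frac{y-v\cdot z}\rho\Bigr)\chi_0(z)\dd z.
\end{equation}
Since $\Psi(0)=w(t_j)$, $\Psi'(0)=\rho w'(t_j)$, and $\chi_0$ is even, (ii) follows.

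Both sides of (iii) are unchanged under $\theta\mapsto-\theta$, so we may orient $\theta$ toward $\theta_j$.
For $|\tau|$ below a small constant, $0<\Psi(\tau)\le w(t_j)+\rho w'(t_j)\tau-c\tau^2$.
So if $r\le c'\rho$ with $c'$ small, then \eqref{eq:peakformula} is positive and at most
\[
 w(t_j)+w'(t_j)y-cr^2/\rho^2\le w(t)+Cr^2-cr^2/\rho^2.
\]
If $c'\rho\le r\le\sqrt\rho$, its modulus is at most $(1-c)w(t_j)+O(\rho)$, whereas $\widetilde w(t)=w(t_j)+O(\sqrt\rho)$.
If $r\ge\sqrt\rho$, Lemma~\ref{lem:local} bounds $|\ip{u_{j,\rho}}{\phi_\theta}|$ by $O(\sqrt\rho)$, whereas $\widetilde w(t)\gtrsim1$.
This proves (iii).
\end{proof}

We also fix a spanning set $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_m$ of $\mathcal J$, together with dual functions $\zeta^*$ for $\zeta\in\mathcal F$.
The set $\mathcal F_0$ consists of the monomials in $\Pi_s$.
Its dual functions are fixed smooth functions on $B(0,1/2)$ that are biorthogonal to these monomials.
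For $j\ge1$, the elements of $\mathcal F_j$ and their duals are
\[
 \zeta=(\ell_j/a)_+^i\,z_j^\nu,\qquad \zeta^*=a^{-1}\varphi_i(\ell_j/a)\,\chi_\nu(z_j),\qquad i+|\nu|\le s.
\]
Here the $\chi_\nu$ are smooth, supported in $|z|\le\kappa/4$, and biorthogonal to the monomials $z^\nu$.
The $\varphi_i\in C_c^\infty(-1,1)$ have $k_0$ vanishing moments and are biorthogonal to $\tau_+^0,\dots,\tau_+^s$.
They exist because truncated powers and polynomials are linearly independent on $(-1,1)$.

For $j\ge1$ and $\zeta\in\mathcal F_j$, the function $\zeta^*$ is supported in $S_j(a)\cap B(0,1-\kappa/2)$ and annihilates $\Pi_s$.
By Lemma~\ref{lem:local} and \eqref{eq:basic}, it satisfies $|\ip{\zeta^*}{\phi_\theta}|\lesssim a^s$ and has property (iv) of Lemma~\ref{lem:peak}.
Hence, up to negligible entries, the matrix
\begin{equation}\label{eq:matrix}
 \mathsf M=\bigl(\ip{\zeta^*}{\zeta'}\bigr)_{\zeta,\zeta'\in\mathcal F}
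\end{equation}
is a $2\times2$ block triangular matrix with identity blocks on the diagonal.
In particular, $\|\mathsf M^{-1}\|\le N^{C(d,s)}$.

\section{A Smoothing Operator Adapted to the Network}\label{app:kernel}

For $\theta\in\Cyl$ and $a\le\rho\le h$, define the potential
\[
 U(\theta,\rho)=h^{-2s}+a\sum_j\frac{\rho\,\Delta_j^{-(2s+1)}}{D(\theta,\theta_j)+\rho}.
\]
It will bound the variance of the sampling error in the slab of width $\rho$ about $H_\theta$.
For dyadic $\rho\in[a,h]$, the hyperplanes that have to be resolved at scale $\rho$ form the set
\[
 Z_\rho=\Bigl\{\theta\in\Cyl:\ \min_jD(\theta,\theta_j)\le\rho\ \text{ or }\ \rho^{2s}U(\theta,\rho)>2\Bigr\}.
\]
Let $Z_\rho^+$ be its $L\rho$-neighborhood with respect to $D$.
Let $\rho(\theta)$ be the largest dyadic $\rho\in[a,h]$ with $\theta\notin Z_\rho$, and let $\rho(\theta)=a$ if there is none.
By \eqref{eq:basic} and $a^{2s}\le h^{2s+1}$,
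\begin{equation}\label{eq:rho}
 a^{2s}U(\theta,a)\le2,\qquad\rho(\theta)^{2s}U(\theta,\rho(\theta))\le2,\qquad\rho(\theta)\le\max\bigl\{a,\min_jD(\theta,\theta_j)\bigr\}.
\end{equation}

\begin{lemma}\label{lem:directions}
For $y\in\Omega$, the set of $\xi\in\Sph$ for which $(\xi,\xi\cdot y)$ lies within $2L\rho$ of $Z_\rho$ has measure $\la N\rho^d$.
\end{lemma}

\begin{proof}
Write $\theta_\xi=(\xi,\xi\cdot y)$.
If $D(\theta_\xi,\theta_j)\le3L\rho$, then $|\ell_j(y)|\le3L\rho$.
By \eqref{eq:sums}, there are $\la N\rho$ such indices $j$, and each accounts for a set of directions of measure $\la\rho^{d-1}$.

For the other part of $Z_\rho$, put $v_j=ah^{2s+1}\Delta_j^{-(2s+1)}$, so that $\sum_jv_j\le1$, and let
\[
 V(\xi)=\sum_j\frac{v_j}{D(\theta_\xi,\theta_j)+\rho}.
\]
If $\rho^{2s}U(\theta,\rho)>2$ at some $\theta$ within $2L\rho$ of $\theta_\xi$, then $V(\xi)\ge(3L)^{-1}(h/\rho)^{2s+1}$.
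Since $D(\theta_\xi,\theta_j)\ge\min_\pm|\xi\pm\xi_j|$, Minkowski's inequality gives $\int_{\Sph}V^{d-1}\lesssim\log N$.
So these directions have measure $\la(\rho/h)^{(2s+1)(d-1)}\le(\rho/h)^d=N\rho^d$.
\end{proof}

Let $\varphi_*$ be a real even Schwartz function whose Fourier transform is supported in $1/2\le|\tau|\le2$.
For a measurable set $Z=-Z\subset\Cyl$, put
\[
 K_\rho^Z(x,y)=\rho^{-d-1}\int_Z\varphi_*(\ell_\theta(x)/\rho)\,\varphi_*(\ell_\theta(y)/\rho)\dd\xi\dd t.
\]
Substitute $t=\xi\cdot y-\rho v$ and use polar coordinates.
The Fourier transform of $z\mapsto K_\rho^Z(y+z,y)$ at the frequency $\tau\xi/\rho$, where $\tau>0$, is then
\begin{equation}\label{eq:symbol}
 2(2\pi)^{d-1}\tau^{1-d}\widehat\varphi_*(\tau)\int_\R\one_Z(\xi,\xi\cdot y-\rho v)\,\varphi_*(v)e^{i\tau v}\dd v.
\end{equation}
For $Z=\Cyl$ this equals $2(2\pi)^{d-1}\tau^{1-d}\widehat\varphi_*(\tau)^2$.
We choose $\varphi_*$ so that the dyadic dilates of this function sum to one.
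Then $K_\rho^\Cyl(x,y)=(\Phi_\rho-\Phi_{2\rho})(x-y)$, where $\Phi_\rho=\rho^{-d}\Phi(\cdot/\rho)$ and $\Phi$ is a radial Schwartz function whose Fourier transform is supported in the ball of radius $2$ and equals one near the origin.

Let $\chi$ be smooth, radial, equal to one near $0$, and supported in $B(0,\kappa/(4R))$.
With sums over dyadic $\rho\in[a,h]$, define the symmetric kernel
\begin{align}
 K(x,y)&=\chi(x-y)\Bigl[\Phi_{2h}(x-y)+\sum_\rho K_\rho^{Z_\rho^+}(x,y)\Bigr]\label{eq:K1}\\
 &=\chi(x-y)\Bigl[\Phi_a(x-y)-\sum_\rho K_\rho^{\Cyl\setminus Z_\rho^+}(x,y)\Bigr].\label{eq:K2}
\end{align}
Its derivatives of order $k$ are $O(a^{-d-k})$.
Let $\Kop$ be the integral operator with this kernel.

\begin{lemma}\label{lem:reproduce}
On $\Omega$, the function $\zeta-\Kop\zeta$ is negligible for $\zeta\in\mathcal F_0$, and
\[
 |\phi_\theta-\Kop\phi_\theta|\lesssim\rho(\theta)^s\beta_{\theta,\rho(\theta)}\quad(\theta\in\Theta),\qquad
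 |\zeta-\Kop\zeta|\lesssim\beta_{\theta_j,a}\quad(\zeta\in\mathcal F_j,\ j\ge1).
\]
\end{lemma}

\begin{proof}
We use \eqref{eq:K2}.
Convolution with $\chi\Phi_a$ reproduces polynomials up to a negligible error.
All moments of $\varphi_*$ vanish and $\rho\le h$, so the other terms are negligible on polynomials.
This proves the first claim.

Let $g=p\,(\ell_\theta)_+^i$, where $p\in\Pi_s$ has bounded coefficients, and let $y\in\Omega$.
On the side of $H_\theta$ that contains $y$, the function $g$ is a polynomial.
At a point $x$ on the other side, it differs from this polynomial by $O(|x-y|^i)$, and $|x-y|\ge|\ell_\theta(y)|$.
Hence $|g-(\chi\Phi_a)*g|(y)\lesssim a^i\beta_{\theta,a}(y)$.
By Lemma~\ref{lem:local}, for every $k$ the term of scale $\rho$ contributes at most a constant times
\[
 \rho^{i-d}\int_{\Cyl\setminus Z_\rho^+}|\varphi_*(\ell_{\theta'}(y)/\rho)|\bigl(1+D(\theta,\theta')/\rho\bigr)^{-k}\dd\theta'.
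\]
This is negligible if $\theta\in Z_\rho$.
It is always $O(\rho^i\beta_{\theta,\rho}(y))$, because $|\ell_\theta(y)|\le|\ell_{\theta'}(y)|+D(\theta,\theta')$.
Finally, $\theta\in Z_\rho$ for $\rho>\rho(\theta)$, and $\theta_j\in Z_\rho$ for all $\rho$.
Summing over $\rho$ proves both bounds.
\end{proof}

The next kernel describes how variance passes from one round of sampling to the next.
For $x,y\in\Omega$, let
\[
 G(x,y)=\sum_j\frac1{(|\ell_j(x)|+a)(|\ell_j(y)|+a)},\qquad P(x,y)=K(x,y)^2+G(x,y).
\]

\begin{lemma}\label{lem:P}
For $x,y\in\Omega$, $\theta\in\Theta$, and $a\le\rho\le h$,
\begin{gather}
 P(x,y)\la N^2,\qquad\sum_{I\in\mathcal I}|I|\sup_{y\in I}P(x,y)\la N,\label{eq:P12}\\
 \int_\Omega P(x,y)\beta_{\theta,\rho}(x)\dd x\la N\beta_{\theta,\rho}(y).\label{eq:P3}
\end{gather}
\end{lemma}

\begin{proof}
For $G$, the bounds \eqref{eq:P12} follow from \eqref{eq:sums}.
By \eqref{eq:twobetas}, the integral in \eqref{eq:P3} with $G$ in place of $P$ is
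\[
 \la\sum_j\frac\rho{(|\ell_j(y)|+a)(D(\theta,\theta_j)+\rho)}
 \le\beta_{\theta,\rho}(y)\sum_j\Bigl(\frac1{|\ell_j(y)|+a}+\frac1{D(\theta,\theta_j)+\rho}\Bigr).
\]
The last step holds because the two factors in the denominator have sum at least $|\ell_\theta(y)|+\rho$.
Now apply \eqref{eq:sums} again.

For $K$, let $F_y(z)$ be the bracket in \eqref{eq:K1} at $x=y+z$.
Its Fourier transform is supported in $|\nu|\le2/a$.
By \eqref{eq:symbol}, the term of scale $\rho$ in $\widehat F_y(\nu)$ is supported in $|\nu|\asymp1/\rho$, and both this term and its derivative $\nu\cdot\nabla$ are bounded.
By Lemma~\ref{lem:directions} and the decay of $\varphi_*$, both are negligible outside a set of directions of measure $\la N\rho^d$.
So $|\widehat F_y|+|\nu\cdot\nabla\widehat F_y|$ is bounded and has integral $\la N$.
Fourier inversion and Plancherel's theorem give
\[
 \|F_y\|_\infty\la N,\qquad\|F_y\|_2^2+\|z\cdot\nabla F_y\|_2^2\la N.
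\]
Since $F_y$ is band limited, the Sobolev inequality on each cube gives $\sum_I|I|\sup_I|F_y(\cdot-y)|^2\lesssim\|F_y\|_2^2$.
With the symmetry of $K$, this proves \eqref{eq:P12} for $K^2$.

Next, the one-dimensional Sobolev inequality along rays gives
\[
 |F_y(z)|^2\lesssim\int_1^2\bigl(|F_y|^2+|z\cdot\nabla F_y|^2\bigr)(\tau z)\dd\tau.
\]
Integrate over the hyperplane $\xi\cdot z=v$, where $v\ne0$.
The map $(\tau,z)\mapsto\tau z$ has Jacobian $\tau^{d-1}|v|$, so
\begin{equation}\label{eq:trace}
 \int_{\xi\cdot z=v}|F_y|^2\la N/|v|.
\end{equation}
Put $v_0=|\ell_\theta(y)|$.
If $v_0\le\rho$, the $L_2$ bound gives \eqref{eq:P3} for $K^2$.
Let $v_0>\rho$.
Where $|\ell_\theta(x)|\ge v_0/2$, we have $\beta_{\theta,\rho}(x)\le2\beta_{\theta,\rho}(y)$, and the $L_2$ bound applies again.
By \eqref{eq:trace}, the rest of the integral is
\[
 \la\frac N{v_0}\int_{|\tau|\le v_0/2}\frac{\rho\dd\tau}{|\tau|+\rho}\la N\beta_{\theta,\rho}(y).\qedhere
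\]
\end{proof}

\section{Proof of Theorem \ref{thm:recovery}}\label{app:recovery}

\subsection{Sampling}

We use $R$ disjoint batches of $n_1=\lceil T/r_0\rceil$ nodes.
Note that $Rn_1\lesssim NT^{17}L^2=o(N^{1+\eps})$ and $1/n_1\le b$.
For a batch $(x_i)$ and a bounded vector-valued function $v$ supported in $\Omega$, set
\[
 \Sop v=\frac{|\Bd|}{n_1}\sum_iv(x_i)\delta_{x_i},\qquad
 \pi_v=b|v|^2\dd x+\frac1{n_1^2}\sum_i|v(x_i)|^2\delta_{x_i}.
\]
Here $|\cdot|$ is the Euclidean norm.
Pairings and operators act on each coordinate.

We use two standard inequalities.
For vectors $v_i$ in a Euclidean space and independent uniform signs $\epsilon_i$,
\begin{equation}\label{eq:hoeffding}
 \Prob\Bigl(\Bigl|\sum\epsilon_iv_i\Bigr|>\tau\Bigl(\sum|v_i|^2\Bigr)^{1/2}\Bigr)\le2e^{-\tau^2/2};
\end{equation}
see \cite[Theorem~3.5]{pinelis}.
For independent $Y_i\in[0,B]$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
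 \Prob\Bigl(\sum Y_i>2\sum\E Y_i+\tau B\Bigr)\le e^{-\tau}.
\end{equation}
Symmetrization turns \eqref{eq:hoeffding} into the following self-normalized bound.

\begin{lemma}\label{lem:self}
Let $Y_i$ be independent bounded random vectors, and let $V=\sum|Y_i|^2+\sum\E|Y_i|^2$. Then
\[
 \Prob\Bigl(\Bigl|\sum(Y_i-\E Y_i)\Bigr|>(2+3\tau)\sqrt V\Bigr)\le4e^{-\tau^2/2}.
\]
\end{lemma}

\begin{proof}
Let $(Y_i')$ be an independent copy.
By Markov's inequality, with probability at least $1/2$ both $|\sum(Y_i'-\E Y_i)|^2$ and $\sum|Y_i'|^2$ are at most $4\sum\E|Y_i|^2$.
If this happens together with the event in the lemma, then $|\sum(Y_i-Y_i')|>3\tau\sqrt V$ and $\sum|Y_i-Y_i'|^2\le9V$.
The differences $Y_i-Y_i'$ are independent and symmetric, so \eqref{eq:hoeffding} applies.
\end{proof}

For a positive measure $\pi$ on $\Omega$, write
\[
 \pi(\theta,\rho)=\int\beta_{\theta,\rho}\dd\pi,\qquad\Pop\pi(x)=\int P(x,y)\dd\pi(y).
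\]
Let $[\pi]$ be the least number such that
\[
 \pi(\theta,\rho)\le[\pi]\,U(\theta,\rho)\quad(\theta\in\Theta,\ a\le\rho\le h),\qquad
 a^2\Pop\pi(x)\le[\pi]\,h^{-2s}\quad(x\in\Omega).
\]

\begin{lemma}\label{lem:transfer}
Let $v$ be independent of the batch.
Suppose that $F\ge0$ on $\Omega$ and $B>0$ satisfy
\begin{gather}
 a\|F\|_\infty\le Bh^{-2s},\qquad\int_\Omega F\beta_{\theta,\rho}\le B\,U(\theta,\rho)\quad(\theta\in\Theta,\ a\le\rho\le h),\label{eq:Fcond}\\
 b^2\|v\|_\infty^2\le Bh^{-2s},\qquad b\int_I|v|^2\le\int_IF\quad(I\in\mathcal I).\label{eq:vcond}
\end{gather}
Then $[\pi_v]\la B$ on an overwhelming event.
Moreover, for every $\pi$, the function $F=a\Pop\pi$ satisfies \eqref{eq:Fcond} with $B\la[\pi]$.
\end{lemma}

\begin{proof}
The function $\beta_{\theta,\rho}$ varies by a bounded factor on each cube of $\mathcal I$.
Together with \eqref{eq:P12}, this gives $[\,b|v|^2\dd x\,]\la B$.
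Let $g$ be one of the functions $\beta_{\theta,\rho}$ and $a^2P(x,\cdot)$, so that $0\le g\la1$.
By \eqref{eq:chernoff} with $\tau=L$,
\[
 \frac1{n_1^2}\sum_i|v(x_i)|^2g(x_i)\la b\int|v|^2g+Bh^{-2s}.
\]
These functions are $N^C$-Lipschitz in their parameters, in the uniform norm.
A union bound over a net of polynomial size therefore makes the estimate uniform.
Since $h^{-2s}\le U$, the first claim follows.
The second follows from \eqref{eq:P3} and the definition of $[\pi]$.
\end{proof}

\subsection{Nodes close to the hyperplanes}

Let $\mathcal B=\bigcup_jS_j(r_0)$.
The main part of the certificate will avoid $\mathcal B$.
Consider a cube $I'$ of the grid of side $b$ that meets $\Omega$.
It meets at most $L$ of the slabs $S_j(r_0)$, so $|I'\cap\mathcal B|\lesssim|I'|/L$.
Hence an orthonormal basis of $\Pi_{k_0}$ in $L_2(I')$ has a Gram matrix on $I'\setminus\mathcal B$ that is within $o(1)$ of the identity.
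It follows that there is a polynomial $p_{I'}\in\Pi_{k_0}$, bounded by $2$ on $I'$, with
\[
 \int_{I'\setminus\mathcal B}p_{I'}\,p=\int_{I'}p\qquad(p\in\Pi_{k_0}).
\]
Define $\omega=p_{I'}\one_{I'\setminus\mathcal B}$ on each such cube.
Then $|\omega|\le2$, $\omega=0$ on $\mathcal B$, and $1-\omega$ is orthogonal to $\Pi_{k_0}$ on each of these cubes.

For $\theta\in\Theta$ and $r=|\xi-\xi_j|+|t-t_j|$, define
\begin{equation}\label{eq:wedge}
 W_{j,\theta}=\phi_\theta-\ell_\theta^s\one_{\{\ell_j>0\}}.\qquad\text{Then}\quad|W_{j,\theta}|\le r^s\one_{S_j(r)}\quad\text{on }\Bd.
\end{equation}
When $s=1$, the function $W_{j,\theta}$ is nonnegative and equals $|\ell_\theta|$ where $\ell_\theta\ell_j<0$.
In this case we also use the sets
\[
 O_j=\bigl(S_j(c_1r_0)\cap B(t_j\xi_j,\kappa/2)\bigr)\setminus\bigcup_{k\ne j}S_k(r_1),
\]
where $0<c_1\le1$ is a small constant.
They are pairwise disjoint.

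\begin{lemma}\label{lem:guard}
Let $s=1$.
On an overwhelming event, every batch satisfies
\[
 \ip{\Sop(r_0^{-1}\one_{O_j})}{W_{j,\theta}}\gtrsim r\qquad\text{for all $j$ and $\theta$ with }r_0\le r\le r_1.
\]
\end{lemma}

\begin{proof}
At $x=t_j\xi_j+z$ with $z\perp\xi_j$, the affine function $\ell_\theta-\ell_j$ equals $\xi\cdot z-(t-t_j)+O(r^2)$.
Its maximum modulus over $|z|\le\kappa/4$ is therefore $\gtrsim r$, and its gradient has length at most $r$.
So it has constant sign and modulus at least $cr$ on some ball of constant radius that is centered on $H_{\theta_j}$ and contained in $B(t_j\xi_j,\kappa/2)$.
This ball can be taken from a family of bounded size that does not depend on $\theta$.

Take $c_1\le c/2$.
Consider the part of $O_j$ in this ball where $\ell_j$ has the sign opposite to that of $\ell_\theta-\ell_j$.
There $W_{j,\theta}\ge cr/2$.
By \eqref{eq:twoslabs} and \eqref{eq:sums}, the other slabs remove a volume $\la r_0r_1N=r_0T^{-4}$.
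So this part has volume $\gtrsim r_0$.
Since $n_1r_0\ge T$, the binomial lower tail bound shows that all these $O(m)$ sets contain $\gtrsim n_1r_0$ nodes of each batch, on an overwhelming event.
\end{proof}

\subsection{The iteration}

The construction does not use the signs.
It is carried out with values in $\R^m\oplus\R^{\mathcal F}$.
The first $m$ coordinates will give the certificate, and the others will give a final exact correction.
Start with
\[
 q_0=p_0=\bigl((u_{j,\delta_j})_{j\le m},\ (N^{-1}\zeta^*)_{\zeta\in\mathcal F}\bigr),\qquad\Gamma_0=0.
\]
In round $l=0,\dots,R-1$, use a fresh batch, with sampling operator $\Sop_l$, and put
\begin{gather*}
 \lambda_l=\Sop_l(\omega q_l-\Gamma_l),\qquad e_l'=q_l-\Sop_l(\omega q_l),\qquad e_l=q_l-\lambda_l=e_l'+\Sop_l\Gamma_l,\\
 \pi_l'=\pi_{q_l}+T^{-2R-16}\one_\Omega\dd x,\qquad\pi_l=\pi_l'+\pi_{\Gamma_l}.
\end{gather*}
The multiple of Lebesgue measure serves to absorb negligible errors.
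Split $e_l$ into a smooth part and a remainder:
\[
 \widetilde q_l=\Kop e_l+\sum_{j=1}^m\sum_{\zeta\in\mathcal F_j}\ip{e_l}{\zeta-\Kop\zeta}\,\zeta^*,\qquad E_l=e_l-\widetilde q_l.
\]
For dyadic $\rho\in[a,\delta_j]$, define the amplitudes
\[
 \alpha_{l+1,j,\rho}=T^5\min\bigl\{[\pi_l],\ \rho^{2s}\pi_l(\theta_j,\rho)\bigr\}^{1/2},\qquad
 \gamma_{l+1,j}=\bigl(T^2\pi_l'(\theta_j,a)+T^{-2}\pi_l(\theta_j,a)\bigr)^{1/2}.
\]
For $s\ge2$, set $\gamma_{l+1,j}=0$ instead.
Let $p_{l+1}$ and $\Gamma_{l+1}$ vanish in the coordinates indexed by $\mathcal F$, and let
\[
 (p_{l+1})_j=\sum_\rho\alpha_{l+1,j,\rho}(u_{j,\rho}-u_{j,\delta_j}),\qquad
 (\Gamma_{l+1})_j=\frac{\gamma_{l+1,j}}{r_0}\one_{O_j},\qquad q_{l+1}=\widetilde q_l+p_{l+1}.
\]
Each round enlarges the supports by at most $\kappa/(4R)$, so they stay in $\Omega$.
Since $\lambda_l=q_l-q_{l+1}+p_{l+1}-E_l$, we have
\begin{equation}\label{eq:telescope}
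 \vec\lambda:=\sum_{l<R}\lambda_l=\sum_{l\le R}p_l-\sum_{l<R}E_l-q_R.
\end{equation}

\begin{lemma}\label{lem:round}
On an overwhelming event, the following hold for $0\le l<R$.
\begin{enumerate}
 \item[(i)] $[\pi_l']\la T^{-2l-16}$ and $[\pi_l]\la T^{-2l-12}$.
 \item[(ii)] $\|q_{l+1}\|_\infty$ and all $\gamma_{l+1,j}$ are at most $T^{-l}Nh^{-s}$.
 \item[(iii)] $\ip{E_l}\zeta$ is negligible for $\zeta\in\mathcal F$.
 \item[(iv)] Let $\theta\in\Theta$ and $j$ satisfy $r:=|\xi-\xi_j|+|t-t_j|=\min_kD(\theta,\theta_k)$. Then
 \begin{align}
  |\ip{E_l}{\phi_\theta}|^2&\la\min\{[\pi_l],\ r^{2s}\pi_l(\theta_j,r)\},&&r\ge a,\label{eq:far}\\
  |\ip{E_l}{\phi_\theta}|^2&\la\max\{r,r_0\}^{2s}\pi_l(\theta_j,a),&&r\le a,\label{eq:near}\\
  |\ip{E_l}{\phi_\theta}-\ip{\Sop_l\Gamma_l}{W_{j,\theta}}|&\la T^{-1}\gamma_{l+1,j}\,r,&&s=1,\ r_0\le r\le r_1.\label{eq:inner}
 \end{align}
\end{enumerate}
\end{lemma}

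\begin{proof}
We use induction on $l$, conditioning on the earlier batches.

\emph{Step 1: the initial function.}
We have $|q_0|^2\la1+\sum_j\delta_j^{-2s-2}\one_{S_j(\delta_j)}$.
By \eqref{eq:twobetas}, $a\int|q_0|^2\beta_{\theta,\rho}\la U(\theta,\rho)$.
By \eqref{eq:basic} and $d\ge3$,
\[
 a^2\|q_0\|_\infty^2\la\frac{a^2\En(\Lambda)}{\min_j\Delta_j}\le h^{-2s}N^{-1+2/d+1/(2s+1)}\le h^{-2s}.
\]
Lemma~\ref{lem:transfer} with $F=b|q_0|^2=T^{-16}a|q_0|^2$ gives (i) for $l=0$.

\emph{Step 2: the sampling error.}
Assume that (i) holds for $l$ and that the lemma holds for the earlier rounds.
Then $\Gamma_l$ is bounded by $N^C$, and the derivatives of $q_l$ of order $k$ are $O(N^Ca^{-k})$, with $C=C(d,s)$.
Indeed, $q_l$ is a superposition of the functions $K(\cdot,y)$, $\zeta^*$, and $u_{j,\rho}$, with total weight at most $N^C$.
We now drop the index $l$.

Let $g$ range over the test functions
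\[
 K(x,\cdot),\qquad\phi_\theta-\Kop\phi_\theta,\qquad\zeta-\Kop\zeta,\qquad W_{j,\theta}.
\]
They are $N^C$-Lipschitz in $x$ and $\theta$, in the uniform norm.
Apply Lemma~\ref{lem:self} with $\tau=L$ on a net of polynomial size.
For $v=\omega q$ and for $v=\Gamma$, and for all these $g$, we obtain
\[
 |\ip{v-\Sop v}g|^2\la\int g^2\dd\pi_v+\text{negligible}.
\]
Each coordinate of $\Gamma$ is supported in a set of volume $O(b)$.
So the Cauchy--Schwarz inequality gives $|\ip\Gamma g|^2\lesssim\int g^2\dd\pi_\Gamma$.

It remains to bound $\ip{(1-\omega)q}g$.
The function $g$ is singular on at most two hyperplanes.
On the cubes of side $b$ that do not meet them, Taylor's formula and the orthogonality of $1-\omega$ give a total of $O(N^C(b/a)^{k_0})$, which is negligible.
The cubes that meet a hyperplane $H_\theta$ have total volume $O(b)$.
By Cauchy--Schwarz, they contribute $O\bigl(\|g\|_{L_\infty(\Omega)}\,\pi'(\theta,a)^{1/2}\bigr)$.

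Combining these estimates with Lemma~\ref{lem:reproduce} and \eqref{eq:wedge}, we get
\begin{gather}
 |\Kop e|^2\la\Pop\pi,\qquad|\ip e{\zeta-\Kop\zeta}|^2\la\pi(\theta_j,a)\quad(\zeta\in\mathcal F_j,\ j\ge1),\label{eq:e1}\\
 |\ip e{\phi_\theta-\Kop\phi_\theta}|^2\la\rho(\theta)^{2s}\pi(\theta,\rho(\theta)).\label{eq:e2}
\end{gather}
For $r\le a$ we also get, with $\bar r=\max\{r,r_0\}$,
\begin{equation}\label{eq:e3}
 |\ip e{W_{j,\theta}}|^2\la\bar r^{2s}\pi(\theta_j,a),\qquad|\ip{e'}{W_{j,\theta}}|^2\la\bar r^{2s}\pi'(\theta_j,a).
\end{equation}

\emph{Step 3: contraction.}
For $\zeta\in\mathcal F_j$ we have $|\zeta^*|\lesssim a^{-1}\one_{S_j(a)}$, and each point lies in at most $L$ of the slabs $S_j(a)$.
So \eqref{eq:e1} and the definition of $G$ give
\begin{equation}\label{eq:qtilde}
 |\widetilde q|^2\la\Pop\pi.
\end{equation}
Moreover,
\[
 |u_{j,\rho}-u_{j,\delta_j}|^2\lesssim\frac{\rho^{-2s-1}}{|\ell_j|+a},\qquad
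 \alpha_{l+1,j,\rho}^2\le T^{10}\rho^{2s+1}\int\frac{\dd\pi}{|\ell_j|+a}.
\]
There are $O(\log N)$ scales, so $|q_{l+1}|^2\la T^{10}\Pop\pi$.
With (i), this gives the first bound in (ii).
It also gives $b|q_{l+1}|^2\la T^{-6}a\Pop\pi$.
If $l+1<R$, Lemma~\ref{lem:transfer} therefore yields $[\pi_{l+1}']\la T^{-2l-18}$.

Let $s=1$, and put $\widetilde\pi=T^2\pi'+T^{-2}\pi$, so that $[\widetilde\pi]\la T^{-2l-14}$.
For $x\in I\in\mathcal I$, the definition of $G$ gives
\[
 \sum_{j:\,O_j\cap I\ne\varnothing}\gamma_{l+1,j}^2\lesssim a^2\Pop\widetilde\pi(x)\le[\widetilde\pi]h^{-2s}.
\]
This proves the second bound in (ii).
Since $|O_j\cap I|\lesssim r_0|I|/a$ and $b\la r_0$, it also gives
\[
 b\int_I|\Gamma_{l+1}|^2\la\int_Ia\Pop\widetilde\pi,\qquad b^2\|\Gamma_{l+1}\|_\infty^2\la[\widetilde\pi]h^{-2s}.
\]
By Lemma~\ref{lem:transfer}, $[\pi_{\Gamma_{l+1}}]\la T^{-2l-14}$.
Thus (i) holds in the next round.

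\emph{Step 4: the remainder.}
By the symmetry of $K$, for any bounded function $g$,
\begin{equation}\label{eq:Eaction}
 \ip Eg=\ip e{g-\Kop g}-\sum_{k=1}^m\sum_{\zeta\in\mathcal F_k}\ip e{\zeta-\Kop\zeta}\ip{\zeta^*}g.
\end{equation}
For $g\in\mathcal F_0$, the first term is negligible and the sum vanishes.
For $g\in\mathcal F_j$ with $j\ge1$, they cancel up to a negligible error.
This proves (iii).

In the situation of (iv), we have $D(\theta,\theta_k)\ge\Delta_k/2$ for $k\ne j$.
So for $g=\phi_\theta$ the terms with $k\ne j$ in \eqref{eq:Eaction} are negligible, and \eqref{eq:e1} and \eqref{eq:e2} give
\[
 |\ip E{\phi_\theta}|^2\la\rho(\theta)^{2s}\pi(\theta,\rho(\theta))+a^{2s}\pi(\theta_j,a).
\]
By \eqref{eq:rho}, the right side is at most $4[\pi]$.
If $r\ge a$, then $\rho(\theta)\le r$ and $\beta_{\theta,r}\le2\beta_{\theta_j,r}$, so it is also at most $3r^{2s}\pi(\theta_j,r)$.
This proves \eqref{eq:far}.

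Let $r\le a$.
By (iii), up to a negligible error,
\[
 \ip E{\phi_\theta}=\ip e{W_{j,\theta}}-\ip{\widetilde q}{W_{j,\theta}}
 =\ip{\Sop\Gamma}{W_{j,\theta}}+\ip{e'}{W_{j,\theta}}-\ip{\widetilde q}{W_{j,\theta}}.
\]
By Cauchy--Schwarz, \eqref{eq:qtilde}, and \eqref{eq:P3},
\[
 |\ip{\widetilde q}{W_{j,\theta}}|^2\la r^{2s+1}\int_\Omega\beta_{\theta_j,a}\,\Pop\pi\la r^{2s}\,\frac ra\,\pi(\theta_j,a).
\]
Together with \eqref{eq:e3} and $r_1/a=T^{-4}$, this gives \eqref{eq:near} and \eqref{eq:inner}.
\end{proof}

\subsection{Verification of the certificate}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Fix nodes for which Lemmas~\ref{lem:guard} and~\ref{lem:round} hold.
By Lemma~\ref{lem:round}(i), $\sum_{l,\rho}\alpha_{l,j,\rho}\la T^{-1}$.
So the $j$-th coordinate of $\sum_{l\le R}p_l$ is a convex combination
\begin{equation}\label{eq:convex}
 u_j=\sum_\rho\mu_{j,\rho}u_{j,\rho},\qquad\mu_{j,\rho}\ge\sum_{l=1}^R\alpha_{l,j,\rho}.
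\end{equation}
Call a quantity \emph{tiny} if it is $O(T^{-R}N^C)$ with $C=C(d,s)$.
By Lemma~\ref{lem:round}(ii), $q_R$ and $\gamma_{R,j}$ are tiny.
Since $r_0\ge N^{-3}$, we can choose $R$ at the outset so that every tiny quantity below is $o(r_0^2)$.

\emph{Exact correction.}
Consider the coordinates of $N\vec\lambda$ indexed by $\mathcal F$.
They are measures on $(X\cap\Omega)\setminus\mathcal B$, with total variation at most $N^{C(d,s)}$.
By \eqref{eq:telescope} and Lemma~\ref{lem:round}(iii), their pairings with $\mathcal F$ form a tiny perturbation of the matrix \eqref{eq:matrix}.
The perturbed matrix is invertible, and its inverse has norm at most $N^{C(d,s)}$.
This has two consequences.
No nonzero element of $\mathcal J$ vanishes on $X$.
Also, any tiny values on $\mathcal F$ are the pairings of a measure on $(X\cap\Omega)\setminus\mathcal B$ with tiny total variation.

Write $\sigma\cdot v=\sum_{j\le m}\sigma_jv_j$.
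By \eqref{eq:telescope}, Lemma~\ref{lem:round}(iii), and Lemma~\ref{lem:peak}(i) and (iv), the measure $\sigma\cdot\vec\lambda$ satisfies the equations
\begin{equation}\label{eq:exact}
 \ip\lambda\zeta=0\quad(\zeta\in\mathcal F_0),\qquad\ip\lambda\zeta=\sigma_j\ip{u_j}\zeta\quad(\zeta\in\mathcal F_j,\ j\ge1)
\end{equation}
up to tiny errors.
Add a tiny correction as above, to obtain a measure $\lambda$ that satisfies them exactly.
Let $Q(\theta)=\ip\lambda{\phi_\theta}$.
Then $Q(\theta_j)=\sigma_jw(t_j)$ and $|Q(-\theta)|=|Q(\theta)|$, and $Q=0$ for $|t|\ge1-\kappa/8$.

\emph{Use of the signs.}
Let $|t|<1-\kappa/8$ and $\theta\notin\pm\Lambda$.
After replacing $\theta$ by $-\theta$ if necessary, choose $j$ and $r>0$ as in Lemma~\ref{lem:round}(iv).
By \eqref{eq:telescope} and Lemma~\ref{lem:peak},
\begin{gather}
 Q(\theta)=\sigma_j\ip{u_j}{\phi_\theta}-\sum_{l<R}\sigma\cdot\ip{E_l}{\phi_\theta}+o(r_0^2),\label{eq:Q}\\
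 |\ip{u_j}{\phi_\theta}|\le\widetilde w(t)-c\,\mathfrak m,\qquad
 \mathfrak m:=\sum_\rho\mu_{j,\rho}\min\{1,r^2/\rho^2\}\ge\min\{1,r^2\}.\label{eq:margin}
\end{gather}
The vectors on the left of \eqref{eq:far}--\eqref{eq:inner} do not depend on $\sigma$, and they are $N^C$-Lipschitz in $\theta$.
By \eqref{eq:hoeffding} and a net, on an overwhelming event each such vector $v$ satisfies $|\sigma\cdot v|\le L|v|+o(r_0^2)$.
We work on this event.

By Lemma~\ref{lem:round}, the sum in \eqref{eq:Q} is $o(1)$.
For $r\le r_1$, Lemma~\ref{lem:peak}(ii) then gives $\sigma_jQ(\theta)=w(t_j)+o(1)>0$.
In that range it suffices to show $\sigma_jQ(\theta)<w(t)$.

\emph{Case 1: $r\ge r_1$, or $s\ge2$ and $r\ge r_0$.}
We claim that $\sum_l|\ip{E_l}{\phi_\theta}|\la T^{-1}\mathfrak m$.
If $r\ge\delta_j$, then $\mathfrak m=1$, and the claim follows from \eqref{eq:far} and Lemma~\ref{lem:round}(i).
If $a\le r<\delta_j$, take the dyadic $\rho\in(r/2,r]$.
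Then $\mathfrak m\ge\mu_{j,\rho}$, and \eqref{eq:far} gives $|\ip{E_l}{\phi_\theta}|\la T^{-5}\alpha_{l+1,j,\rho}$.
If $r<a$, then $\mathfrak m\ge\mu_{j,a}(r/a)^2$, and \eqref{eq:near} and \eqref{eq:rho} give
\[
 |\ip{E_l}{\phi_\theta}|\la(r/a)^sT^{-5}\alpha_{l+1,j,a}\le(r/a)^2T^{-1}\alpha_{l+1,j,a}.
\]
In both of the last two ranges, the claim follows from \eqref{eq:convex}.
Now \eqref{eq:Q} and \eqref{eq:margin} give $|Q(\theta)|<\widetilde w(t)$.

\emph{Case 2: $s=1$ and $r_0\le r<r_1$.}
The support of $W_{j,\theta}$ misses $O_k$ for $k\ne j$.
So only the $j$-th coordinate of $\ip{\Sop_l\Gamma_l}{W_{j,\theta}}$ can be nonzero.
By Lemma~\ref{lem:guard}, it is at least $c\gamma_{l,j}r$ for $l\ge1$.
By \eqref{eq:inner}, \eqref{eq:Q}, and \eqref{eq:margin},
\[
 \sigma_jQ(\theta)\le w(t)-cr^2-cr\sum_{l=1}^{R-1}\gamma_{l,j}+o(1)\,r\sum_{l=1}^R\gamma_{l,j}+o(r_0^2).
\]
This is less than $w(t)$, because $\gamma_{R,j}$ is tiny.

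\emph{Case 3: $r<r_0$.}
By \eqref{eq:wedge} and \eqref{eq:exact},
\[
 \sigma_jQ(\theta)=\ip{u_j}{\ell_\theta^s\one_{\{\ell_j>0\}}}+\sigma_j\ip\lambda{W_{j,\theta}}.
\]
On $S_j(r_0)$, the measure $\sigma_j\lambda$ equals $-\sum_l\Sop_l(\Gamma_l)_j$.
So the last term is zero for $s\ge2$ and nonpositive for $s=1$.
The first term differs from $\ip{u_j}{\phi_\theta}$ by
\[
 |\ip{u_j}{W_{j,\theta}}|\lesssim\sum_\rho\mu_{j,\rho}(r/\rho)^{s+1}.
\]
For $s\ge2$ this is $o(\mathfrak m)$, and \eqref{eq:margin} finishes the case.

For $s=1$, the first term is linear in $(\xi,t)\in\R^{d+1}$, and along $\Cyl$ it agrees with $w(t)$ to first order at $\theta_j$.
These properties determine it, and it equals
\[
 w(t_j)+w'(t_j)(t-t_j)-\bigl(w(t_j)-t_jw'(t_j)\bigr)(1-\xi\cdot\xi_j).
\]
Both weights satisfy $w(t_j)-t_jw'(t_j)>0$, and both are strictly convex; for (W1) this uses $d\ge3$.
So the expression is less than $w(t)$.
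Strict convexity of the cost plays a similar role in \cite{boursier,dediosbruna}.

We have verified \eqref{eq:certificate}, and the proof is complete.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:random}}\label{app:lower}

In this appendix, constants depend only on $d,s,\kappa$ unless stated otherwise, and $k=2s+1$.
Two close neurons of opposite sign form a cheap function plus a remainder on a thin slab.
We show that, on the nodes, such remainders can be replaced at low cost by sums of bumps.
That ridge data can have cheaper interpolants which are not ridge functions was observed in \cite{ahs}.

\begin{lemma}\label{lem:bumps}
Let $v$ be bounded and measurable on $\Bd$.
There is a smooth function $g$, depending on the nodes, such that $g=v$ on $X$ almost surely and
\[
 \E\|g\|_\V^2\lesssim n^{(d+k)/d}\|v\|_{L_2(\Bd)}^2.
\]
\end{lemma}

\begin{proof}
Let $\tau=n^{-1/d}$, and let $\chi$ be smooth, supported in the unit ball, with $\chi(0)=1$.
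Put $g=\sum_iv(x_i)g_i$, where
\[
 g_i(x)=\chi\Bigl(\frac{x-x_i}\tau\Bigr)\prod_{l\ne i,\ |x_l-x_i|\le\tau}\frac{(x-x_l)\cdot(x_i-x_l)}{|x_i-x_l|^2}.
\]
Then $g_i(x_i)=1$, and $g_i$ vanishes at the other nodes.
In the variable $(x-x_i)/\tau$, each factor of the product has $C^{d+k}$ norm $O(\tau/|x_i-x_l|)$ on the unit ball, and $C^{d+k}$ is a Banach algebra.
At a point of the support of $g_i$, at most $1+\#\{l\ne i:|x_l-x_i|\le2\tau\}$ of the functions $g_l$ contribute.
By Cauchy--Schwarz,
\[
 \sum_{|\nu|\le d+k}\tau^{2|\nu|}\|\partial^\nu g\|_2^2\lesssim\tau^d\sum_iv(x_i)^2\prod_{l\ne i}\Bigl(1+\frac{C\tau^2}{|x_i-x_l|^2}\one_{\{|x_i-x_l|\le2\tau\}}\Bigr).
\]
Given $x_i$, the factors are independent, and each has mean $1+O(1/n)$ because $d\ge3$.
So the right side has mean $O(\|v\|_2^2)$.
By Plancherel's theorem, the left side is $\gtrsim\tau^{d+k}\|g\|_{H^{(d+k)/2}(\R^d)}^2$.
Now apply \eqref{eq:embedding}.
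\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $j$, choose a nearest neighbor $\theta_{j'}$.
Let $J=\{j:\Delta_j\le\Delta_0\}$, where $\Delta_0<\kappa$ is a small constant fixed below.
Since all offsets are at least $\kappa$, we have $\Delta_j=|\xi_j-\xi_{j'}|+|t_j-t_{j'}|$ for $j\in J$.
By \eqref{eq:packing}, only $O(1)$ indices lie outside $J$.

\emph{Step 1: splitting a pair.}
Define $\phi_\theta$ by the same formula for all $\theta\in\R^{d+1}$.
Let $\varphi$ be a smooth kernel, supported in the unit ball of $\R^{d+1}$, that reproduces polynomials of degree at most $s$.
Put
\[
 \phi_\theta^\tau=\tau^{-d-1}\int_{\R^{d+1}}\phi_{\theta'}\,\varphi\bigl((\theta'-\theta)/\tau\bigr)\dd\theta'.
\]
On $\Bd$, the difference $\phi_\theta-\phi_\theta^\tau$ is $O(\tau^s)$, and it vanishes where $|\ell_\theta|>2\tau$.
For $j\in J$, take $\tau=B\Delta_j$, with a constant $B\ge1$, and write
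\[
 \phi_{\theta_j}-\phi_{\theta_{j'}}=F_j+v_j,\qquad F_j=\phi_{\theta_j}^\tau-\phi_{\theta_{j'}}^\tau.
\]
If $B\Delta_0$ is small, every $\phi_{\theta'}$ in these integrals is a bounded multiple of an atom with parameter in $\Theta$.
The two kernels differ by $O(1/B)$ in $L_1$, so $\|F_j\|_\V\lesssim1/B$.
Let $w_0=\min_{[\kappa,1-\kappa]}w$.
Fix $B$, and then $\Delta_0$, so that
\begin{equation}\label{eq:split}
 \|F_j\|_\V\le w_0,\qquad\|v_j\|_2\lesssim\Delta_j^{k/2}.
\end{equation}

\emph{Step 2: a random subnetwork.}
Let $H\in[1,\infty]$, and put $b_j=\min\{\Delta_j^{-k},H\}$ and $\Sigma=\sum_{j\in J}b_j$.
With $\epsilon_j=(\sigma_j-\sigma_{j'})/2$, define
\[
 f_1=\sum_{j\in J}\epsilon_jb_j(\phi_{\theta_j}-\phi_{\theta_{j'}}),\quad
 F=\sum_{j\in J}\epsilon_jb_jF_j,\quad v=\sum_{j\in J}\epsilon_jb_jv_j,\quad Y=\sum_{j\in J}|\epsilon_j|b_j.
\]
Each nonzero term of $f_1$ equals $b_j(\sigma_j\phi_{\theta_j}+\sigma_{j'}\phi_{\theta_{j'}})$.
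So $f_1=\sum_j\sigma_jc_j'\psi_{\theta_j}$, where $c_j'\ge0$ and $\sum_jc_j'\ge2w_0Y$.
Also $f_1=F+v$ and $\|F\|_\V\le w_0Y$.

By \eqref{eq:split}, $\|b_jv_j\|_2\lesssim y_j:=\min\{\Delta_j^{-k/2},H\Delta_j^{k/2}\}$, and $y_j^2\le b_j$.
Fix an index $l$.
The $\theta_j$ with $j'=l$ and $r\le\Delta_j\le2r$ are $r$-separated and lie within $2r$ of $\theta_l$, so there are $O(1)$ of them.
Summing two geometric progressions gives
\[
 \sum_{j\in J,\ j'=l}y_j\lesssim\max_{j\in J,\ j'=l}y_j.
\]
Collect the coefficient of each $\sigma_l$ in $v$.
The orthogonality of the signs then gives $\E\|v\|_2^2\lesssim\Sigma$.
By Lemma~\ref{lem:bumps}, there is a function $g$ with $g=v$ on $X$ and $\E\|g\|_\V^2\lesssim n^{(d+k)/d}\Sigma$.

\emph{Step 3: a cheaper interpolant.}
Suppose that $Y\ge\Sigma/4$ and $\|g\|_\V<w_0\Sigma/4$.
Let $f$ be any network \eqref{eq:teacher}, and take $\tau>0$ so small that $\tau c_j'\le c_j$ for all $j$.
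The function $f-\tau f_1+\tau(F+g)$ agrees with $f$ on $X$.
Its norm is at most
\[
 \sum_jc_j-2\tau w_0Y+\tau w_0Y+\tau\|g\|_\V<\sum_jc_j.
\]
By Remark~\ref{rem:allsigns}, the right side is $\|f\|_\V$.
Hence $f\notin\mathfrak M_X(f)$.

We have $0\le Y\le\Sigma$ and $\E Y=\Sigma/2$.
Markov's inequality for $\Sigma-Y$ gives $\Prob(Y<\Sigma/4)\le2/3$.
The products $\sigma_j\sigma_{j'}$ are orthogonal for distinct unordered pairs, and each pair occurs at most twice.
So $\operatorname{Var}Y\le H\Sigma$, and Chebyshev's inequality gives $\Prob(Y<\Sigma/4)\le16H/\Sigma$.
The probability in the theorem is therefore at most
\[
 \min\Bigl\{\frac23,\frac{16H}\Sigma\Bigr\}+\frac{Cn^{(d+k)/d}}\Sigma.
\]
The indices outside $J$ contribute $O(1)$ to $\sum_{j=1}^mb_j$.
After enlarging the constants, we may replace $\Sigma$ by this full sum, since the resulting bound is trivial when that sum is $O(1)$.
The choices $H=\infty$ and $H=n^{(d+k)/d}$ give the two bounds in \eqref{eq:lower}.
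\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Constants may now depend on the density, and we may assume that $\eps$ is small.
We have $\Prob(\Delta_j\le r)\lesssim mr^d$.
For $0<p<\min\{1,d/k\}$, this gives
\[
 \E\,\En(\Lambda)^p\le\sum_j\E\Delta_j^{-kp}\lesssim_p m^{1+kp/d}.
\]
As $p$ increases to $\min\{1,d/k\}$, the exponent $(d/p+k)/(d+k)$ tends to $\vartheta$.
By Markov's inequality, $N(\Lambda)\le N:=m^{\vartheta+\eps/2}$ with probability tending to one.

For fixed $x$, the number of $j$ with $|\ell_j(x)|\le2/N$ is binomial with mean $O(m/N)=O(1)$.
Apply \eqref{eq:chernoff} on a $1/N$-net of $\Bd$.
For each fixed $\eta>0$, this gives $M(\Lambda,1/N)\le N^\eta$ with probability tending to one.
Theorem~\ref{thm:recovery}, applied with a smaller value of $\eps$, proves the first limit.

For the second limit, let $n\le m^{\vartheta-\eps}$.
By \eqref{eq:lower}, it suffices to show that
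\[
 \sum_j\min\{1,n^{-(d+k)/d}\Delta_j^{-k}\}\longrightarrow\infty\quad\text{in probability}.
\]
Suppose first that $d\ge k$, so that $\vartheta=1$.
By \eqref{eq:packing}, at least half of the $\Delta_j$ are $O(m^{-1/d})$.
The sum is then $\gtrsim\min\{m,(m/n)^{(d+k)/d}\}$, which tends to infinity.

Suppose that $d<k$, so that $\vartheta=2k/(d+k)$.
Every index with $\Delta_j\le r:=m^{-2/d+\eps/k}$ contributes one to the sum.
Partition the parameter set into $O(r^{-d})=o(m^2)$ cells of diameter at most $r$.
For any fixed $B$, split the indices into $B$ groups of nearly equal size.
By the birthday bound, with probability tending to one every group has two parameters in a common cell.
The sum is then at least $B$.
\end{proof}

\section{Table of Notation}\label{app:notation}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Notation}&\textbf{Meaning}&\textbf{Defined in}\\
\midrule
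$\ell_\theta,\ \phi_\theta,\ \psi_\theta$&Affine function, atom, normalized atom&Section~\ref{sec:prelim}\\
$w,\ \widetilde w,\ \V$&Weight, its even minorant, variation space&Section~\ref{sec:prelim}\\
$m,\ n$&Width of the target, number of nodes&Section~\ref{sec:intro}\\
$D,\ \Delta_j$&Hyperplane distance, nearest neighbor distance&Section~\ref{sec:prelim}\\
$\En(\Lambda),\ N(\Lambda)$&Nearest neighbor sum, sampling threshold&\eqref{eq:threshold}\\
$M(\Lambda,r)$&Multiplicity at scale $r$&Section~\ref{sec:prelim}\\
$h>a>r_1>b>r_0$&Length scales&Appendix~\ref{app:ridge}\\
$T,\ L,\ \la$&Small powers of $N$; inequality up to $L^C$&Appendix~\ref{app:ridge}\\
$S_j(r),\ \beta_{\theta,\rho}$&Slab and slab weight&Appendix~\ref{app:ridge}\\
$u_{j,\rho},\ \mathcal F,\ \zeta^*$&Peaks, spanning set of $\mathcal J$, dual functions&Appendix~\ref{app:ridge}\\
$U,\ K,\ P$&Potential, smoothing kernel, variance kernel&Appendix~\ref{app:kernel}\\
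$\Sop,\ \pi_v,\ [\pi]$&Sampling operator, variance measure, its size&Appendix~\ref{app:recovery}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
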